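\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\val}{\operatorname{val}}
\newcommand{\price}{\mathit{price}}

\begin{document}
\title{A Short Proof for Data Curation from\\ Privacy-Aware Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Data Curation}
\institute{}
\maketitle

\begin{abstract}
A curator collects private bits from two or more agents, and can pay them only
with information. When can she make full disclosure the unique pure equilibrium?
Shahmoon, Smorodinsky and Tennenholtz answered this question for continuous
privacy costs that vanish exactly when nothing is disclosed and peak at full
disclosure. It is possible if and only if no agent is `fanatic' and the curator
is not `helpless', and in that case their competitive protocol achieves it. We
give a short, self-contained proof, which replaces their comparison of posterior
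beliefs with two benchmark profits per agent. The proof holds for every prior
over the bits, correlated or not, and extends to their fair competitive protocol.
\end{abstract}

\section{Introduction}

Several people each hold a sensitive bit. A curator (the `center') holds one
more, and everybody wants to know the value of a given Boolean function of all
the bits. Before the bits are drawn, each person commits to a possibly noisy way
of reporting hers, and bears a privacy cost for doing so. The center cannot offer
money. She can only announce, in advance, what she will tell each person in
return.

Shahmoon, Smorodinsky and Tennenholtz \cite{SST} introduced this game and found
two obstacles to truthful reporting. An agent may be \emph{fanatic}, valuing her
privacy above anything she could learn. The center may be \emph{helpless}, having
nothing that would tempt an agent to speak while all others are silent. Their main
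theorem says that there are no further obstacles. With at least two agents, and
under the assumptions on costs given in Section~\ref{sec:model}, some protocol
has truthfulness as its unique pure equilibrium if and only if neither obstacle
is present, and then their \emph{competitive protocol} is such a protocol.

The proof in \cite{SST} goes through ten lemmas and three appendices. It rests on
a Comparison Theorem, which ranks the center's replies by the posteriors they
induce, one coordinate at a time. We show that no such ranking is needed. It is
enough to consider two numbers for each agent $i$: her profit $L_i$ from knowing
her own bit, and her profit $M_i$ from knowing the center's bit as well. Both
obstacles are inequalities in these numbers. In particular helplessness, whose
definition quantifies over all protocols, just says that $M_i=L_i$ for every $i$.

Two short arguments then finish the proof. A non-truthful profile is an
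equilibrium of the competitive protocol only if it is an equilibrium of
\textbf{every} protocol (Theorem~\ref{thm:unique}). The truthful profile is an
equilibrium of the competitive protocol as soon as it is an equilibrium of
\textbf{some} protocol (Theorem~\ref{thm:exist}). Together with the conditions
under which each case occurs, these give the main theorem
(Theorem~\ref{thm:main}). The fair version of the protocol takes two more
paragraphs (Theorem~\ref{thm:fair}).

Since we never compute a posterior, we can drop the assumption that the bits are
independent and uniform. We also obtain a description of helplessness that does
not involve the costs. Both points are listed as future work in \cite{SST}.

\section*{Related Work}

The model, the two protocols, the two obstacles and the results for uniform
independent bits are all due to \cite{SST}, and we know of no other proof of
these results. The deviations we use (lowering a winning bid, withdrawing a
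losing bid, and making a tiny bid against silent opponents) also appear there, in
Lemma~7 and in the discussion of the protocol, which is likened to Bertrand
competition. Our contribution is the reduction to $L_i$ and $M_i$, after which
these deviations are nearly all that remains of the proof.

The same deviations form the standard argument that an all-pay auction with
complete information has no pure equilibrium. See Baye, Kovenock and de Vries
\cite{BKV} for such auctions, and Che and Gale \cite{CG} for the variant with a
cap on bids. We borrow their vocabulary but none of their results. Our only fact
about information, Lemma~\ref{lem:coins}, is the easy direction of Blackwell's
comparison of experiments \cite{B51,B53}, and we include its proof.

Rewarding data with data has also been studied in other models. Hakim,
Papadimitriou and Yannakakis \cite{HPY} analyze one-for-one exchange of costly
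samples. Liu and Rahimian \cite{LR} show that a platform's own signal can help
induce sharing among Cournot competitors, a role similar to that of the center's
bit here.

\section{The Model}\label{sec:model}

There are $N\geq2$ agents and a center, who has index $0$. Their private bits
$b=(b_0,\dots,b_N)$ are drawn from a commonly known prior. In \cite{SST} the
prior is uniform, while here it is arbitrary. The social function is
$g:\{0,1\}^{N+1}\to\{0,1\}$. Play has four stages.
\begin{enumerate}
\item The center announces a protocol $F$.
\item The agents simultaneously commit to strategies $s_i=(p_i,q_i)\in[0,1]^2$.
  We write $s=(s_1,\dots,s_N)$.
\item The bits are drawn, and agent $i$ sends a message $m_i\in\{0,1\}$. It
  equals $0$ with probability $p_i$ if $b_i=0$, and with probability $q_i$ if
  $b_i=1$. We set $m_0=b_0$ and $m=(m_0,\dots,m_N)$.
\item Agent $i$ gets a reply $f_i=(f_{i,0},\dots,f_{i,N})$, where the bit
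  $f_{i,j}$ is drawn from a distribution $F_{i,j}(s,m_j)$. Knowing $F$, $s$ and
  her \emph{view} $I_i=(b_i,m_i,f_i)$, she guesses a most likely value of $g(b)$.
  A correct guess earns her $c_i>0$.
\end{enumerate}
We say that agent $i$ \emph{receives $m$} at $s$ if $f_i=m$ always. She
\emph{receives noise} if $f_i$ consists of fresh uniform bits.

The \emph{truthful} strategy is $s^t=(1,0)$, and the truthful profile is
$t=(s^t,\dots,s^t)$. The \emph{zero-information} strategies are those in
$S^r=\{(p,q):p=q\}$, and a zero-information profile is one made of such
strategies. Agent $i$ pays a privacy cost $\price_i(s_i)\geq0$. The function
$\price_i$ is continuous, vanishes exactly on $S^r$, and attains its maximum at
$s^t$ (and possibly elsewhere).

For a random variable $X$ with finitely many values, let
\[
\val_i(X)=c_i\cdot\max_a\ \Pr[a(X)=g(b)],
\]
where $a$ ranges over the functions from values of $X$ to $\{0,1\}$. Guessing a
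most likely value attains this maximum. Hence the expected \emph{profit} and the
\emph{utility} of agent $i$ are
\[
V_i(s;F)=\val_i(I_i),\qquad U_i(s;F)=V_i(s;F)-\price_i(s_i).
\]
A profile $s$ is an \emph{equilibrium} of $F$ if $U_i(s;F)\geq U_i(s_i',s_{-i};F)$
for all $i$ and $s_i'$. Thus, as in \cite{SST}, equilibria are pure: messages may
be random, but commitments are not.

\subsection{A Preliminary Result}

Tossing coins does not improve a guess.

\begin{lemma}\label{lem:coins}
If $Y=\varphi(X,\omega)$, where $\omega$ is independent of $(X,b)$, then
$\val_i(Y)\leq\val_i(X)$. In particular, this holds when $Y$ is a function of $X$.
\end{lemma}

\begin{proof}
Take any rule $a$. For each fixed $w$, the guess $a(\varphi(X,w))$ is a function
of $X$, so it is correct with probability at most $\val_i(X)/c_i$. Now average
over the value $w$ of $\omega$. \qed
\end{proof}

\section{Informational Profitability}

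The two benchmarks of agent $i$ are
\[
L_i=\val_i(b_i),\qquad M_i=\val_i(b_0,b_i).
\]
They depend on neither the protocol nor the profile, and $L_i\leq M_i$ by
Lemma~\ref{lem:coins}. The next lemma is all we need to know about profits. In
it, $m_{-i}$ includes $m_0$.

\begin{lemma}\label{lem:profit}
Fix a protocol $F$, a profile $s$ and an agent $i$, and let $V_i=V_i(s;F)$.
\begin{enumerate}
\item[(1)] $L_i\leq V_i\leq c_i$. If $i$ receives noise then $V_i=L_i$.
\item[(2)] If $i$ receives $m$ then $V_i=\val_i(b_i,m_{-i})$. This number does
  not depend on $s_i$, and equals $c_i$ when $s=t$.
\item[(3)] If all other agents play zero-information strategies then
  $V_i\leq M_i$, with equality if $f_{i,0}=b_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $V_i\leq c_i$, and $V_i\geq L_i$ because $I_i$ contains $b_i$. Let every
party randomize with her own coins, independent of $b$ and of all other coins. In
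each of the three situations, $I_i$ is a function of some variable $X$ and of
coins independent of $(X,b)$:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Situation & $X$ & Coins\\
\hline
(1) $i$ receives noise & $b_i$ & those of $i$ and the center\\
(2) $i$ receives $m$ & $(b_i,m_{-i})$ & those of $i$\\
(3) $s_j\in S^r$ for all $j\neq i$ & $(b_0,b_i)$ & everyone's\\
\hline
\end{tabular}
\end{center}
(For the last row, a zero-information message is generated from its sender's
coins alone.) Lemma~\ref{lem:coins} gives $V_i\leq\val_i(X)$. It also gives the
reverse inequality whenever $I_i$ contains $X$, which is so in (1), in (2), and
in (3) when $f_{i,0}=b_0$. Finally, the joint distribution of $(b,m_{-i})$ does
not involve $s_i$, and at $s=t$ the pair $(b_i,m_{-i})$ is $b$ itself. \qed
\end{proof}

\section{The Competitive Protocol}

We now prove the main theorem. The relative price
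$r_i=\price_i(s_i)/\price_i(s^t)\in[0,1]$ will be called the \emph{bid} of agent
$i$. She bids $0$ exactly when $s_i\in S^r$, and she bids $1$ when truthful. By
continuity along the segment from $(0,0)$ to $s^t$, every bid in $[0,1]$ is
available to her.

\begin{definition}[The competitive protocol \cite{SST}]
In the protocol $F^c$, agent $i$ receives $m$ if $s=t$ or if
$r_i>\max_{j\neq i}r_j$. Otherwise she receives noise.
\end{definition}

\paragraph{Intuition.}
Away from $t$, this is an all-pay auction whose prize is $m$ and in which ties
lose. A winner could always have won more cheaply, so in equilibrium nobody wins.
If nobody wins, nobody is willing to pay. If nobody pays, the prize is available
almost for free, so it must be worthless.

\subsection{Uniqueness}

Given a protocol $F$, let $F^+$ be the protocol that overwrites $f_{i,0}$ with
$b_0$ whenever $s_i\notin S^r$, and otherwise acts like $F$.

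\begin{definition}[\cite{SST}]\label{def:helpless}
The center is \emph{helpless} if $U_i(z;F)\geq U_i(s_i,z_{-i};F^+)$ for every
agent $i$, protocol $F$, zero-information profile $z$ and strategy
$s_i\notin S^r$.
\end{definition}

By Lemma~\ref{lem:profit}(1), the left-hand side has minimum $L_i$, attained when
$F$ sends noise. By Lemma~\ref{lem:profit}(3), the right-hand side equals
$M_i-\price_i(s_i)$ whatever $F$ and $z$ are. Its supremum is $M_i$, since
positive bids can be arbitrarily small. As $L_i\leq M_i$, we get
\begin{equation}\label{eq:helpless}
\text{the center is helpless}\iff M_i=L_i\ \text{ for every agent } i.
\end{equation}

\begin{theorem}[Uniqueness]\label{thm:unique}
In the model of Section~\ref{sec:model}, the following are equivalent for every
profile $s\neq t$:
\begin{enumerate}
\item[(a)] $s$ is an equilibrium of the competitive protocol;
\item[(b)] $s$ is a zero-information profile and the center is helpless;
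\item[(c)] $s$ is an equilibrium of every protocol.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b).
\emph{Step 1: nobody wins.} Since $s\neq t$, an agent who receives $m$ bids
strictly more than all others. With a slightly lower bid she would pay less and
still receive $m$, for the same profit by Lemma~\ref{lem:profit}(2). So all agents
receive noise.

\emph{Step 2: nobody pays.} By Lemma~\ref{lem:profit}(1), an agent who receives
noise has utility $L_i-\price_i(s_i)$, while bidding $0$ secures at least $L_i$.
So all agents bid $0$, and $s$ is a zero-information profile.

\emph{Step 3: the prize is worthless.} By bidding $\varepsilon\in(0,1)$, agent
$i$ would receive $m$ and, by Lemma~\ref{lem:profit}(3), have utility
$M_i-\varepsilon\cdot\price_i(s^t)$. This is at most $L_i$ for every
$\varepsilon$, so $M_i=L_i$. By \eqref{eq:helpless}, the center is helpless.

(b)$\Rightarrow$(c). In any protocol, agent $i$ has utility at least $L_i$ at
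$s$, and at most $M_i=L_i$ after any deviation, by Lemma~\ref{lem:profit}(1)
and~(3).

(c)$\Rightarrow$(a) is immediate. \qed
\end{proof}

\subsection{Existence}

Let $F^{\max}$ be the protocol that always sends $m$, and $F^{\min}$ the one that
always sends noise.

\begin{definition}[\cite{SST}]
Agent $i$ is \emph{fanatic} if $\price_i(s^t)>V_i(t;F^{\max})-V_i(s;F^{\min})$
for every profile $s$.
\end{definition}

By Lemma~\ref{lem:profit} the two profits are $c_i$ and $L_i$. Hence
\begin{equation}\label{eq:fanatic}
\text{agent $i$ is not fanatic}\iff c_i-\price_i(s^t)\geq L_i.
\end{equation}

\begin{theorem}[Existence]\label{thm:exist}
In the model of Section~\ref{sec:model}, the following are equivalent:
\begin{enumerate}
\item[(a)] $t$ is an equilibrium of some protocol;
\item[(b)] no agent is fanatic;
\item[(c)] $t$ is an equilibrium of the competitive protocol.
\end{enumerate}
\end{theorem}

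\begin{proof}
We use Lemma~\ref{lem:profit}(1), (2) and \eqref{eq:fanatic}.

(a)$\Rightarrow$(b). At $t$, agent $i$ has utility at most $c_i-\price_i(s^t)$,
while bidding $0$ secures at least $L_i$. So $c_i-\price_i(s^t)\geq L_i$.

(b)$\Rightarrow$(c). At $t$, agent $i$ receives $m$ and has utility
$c_i-\price_i(s^t)\geq L_i$. If she deviates, she cannot outbid the others, who
bid $1$. So she receives noise and has utility at most $L_i$.

(c)$\Rightarrow$(a) is immediate. \qed
\end{proof}

\subsection{Optimality}

The implication (a)$\Rightarrow$(c) of Theorem~\ref{thm:exist} is the Optimality
Theorem of \cite{SST}, and Theorem~\ref{thm:unique} contains their Uniqueness
Theorem. The full characterization follows.

\begin{theorem}[Main theorem]\label{thm:main}
Let $N\geq2$, and let each $\price_i$ be continuous, nonnegative, zero exactly on
$S^r$ and maximal at $s^t$. For every prior and every social function, the
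following are equivalent:
\begin{enumerate}
\item[(a)] some protocol has $t$ as its unique pure equilibrium;
\item[(b)] no agent is fanatic and the center is not helpless;
\item[(c)] the competitive protocol has $t$ as its unique pure equilibrium.
\end{enumerate}
At $t$, the competitive protocol lets the center and all agents compute $g(b)$.%
\footnote{The competitive protocol requires $N\geq2$ in \cite{SST} too, and so
does the equivalence of (a) and (b). If $N=1$ and $\price_1(s^t)=c_1-L_1$ then
(b) holds, since $M_1=c_1>L_1$. Yet in every protocol, bidding $0$ is at least as
good as being truthful.}
\end{theorem}

\begin{proof}
Assume (a). No agent is fanatic, by Theorem~\ref{thm:exist}. The center is not
helpless, or else Theorem~\ref{thm:unique} would give every protocol a
zero-information equilibrium. Assume (b). Then $t$ is an equilibrium of $F^c$ by
Theorem~\ref{thm:exist}, and there is no other by Theorem~\ref{thm:unique}.
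Clearly (c) implies (a). Finally, at $t$ everyone learns $m=b$. \qed
\end{proof}

The proof is complete, and the two remarks below are not part of it.

\begin{remark}
Condition \eqref{eq:helpless} identifies the social functions that make the
center helpless. Indeed, $M_i=L_i$ exactly when some optimal rule for guessing
from $(b_0,b_i)$ ignores $b_0$. So, for a prior of full support, the center is
not helpless if and only if there are an agent $i$ and bits $x,y$ with
\[
\Pr[g(b)=1\mid b_i=x,\ b_0=y]\;<\;\tfrac12\;<\;\Pr[g(b)=1\mid b_i=x,\ b_0=1-y].
\]
\end{remark}

\begin{remark}
Avoiding the Comparison Theorem \cite[Theorem~1]{SST} has a benefit besides
brevity. Its hypothesis compares the expected posteriors
$E[\Pr(b_k=1\mid I_i)]$, and under the uniform prior these always equal $1/2$.
Read literally, it would thus make all protocols equally profitable, which fails
for $F^{\min}$ and $F^{\max}$ when $g(b)=b_0$. Our proof shows that the main
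theorem is unaffected.
\end{remark}

\section{Beyond Equilibrium - Fair Competitive Protocol}

Under $F^c$, a truthful agent may receive noise because of what others do. The
following variant protects her from this.

\begin{definition}[The fair competitive protocol \cite{SST}]
In the protocol $F^{fc}$, every truthful agent receives $m$. A non-truthful agent
receives $m$ if there is at least one other non-truthful agent, and she bids
strictly more than each such agent. All remaining agents receive noise.
\end{definition}

\begin{theorem}[Equivalence]\label{thm:fair}
In the model of Section~\ref{sec:model}, $F^c$ and $F^{fc}$ have the same pure
equilibria.
\end{theorem}

\begin{proof}
If all other agents are truthful, both protocols send $m$ to agent $i$ exactly
when $s_i=s^t$. If all other agents bid $0$, both send her $m$ exactly when
$r_i>0$. So the protocols agree on whether $t$, or any zero-information profile,
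is an equilibrium. By Theorem~\ref{thm:unique}, $F^c$ has no equilibria of any
other kind, and it remains to show the same for $F^{fc}$.

Let $s\neq t$ be an equilibrium of $F^{fc}$. Apply Steps 1 and 2 in the proof of
Theorem~\ref{thm:unique} to the non-truthful agents. None of them receives $m$,
as she could lower her bid and keep it, and therefore they all bid $0$. There is
at least one of them, so a truthful agent could bid $1/2$ and still receive $m$,
earning the same profit at half the price. Hence nobody is truthful, and $s$ is a
zero-information profile. \qed
\end{proof}

\section{Future Work}

The auction view points to two limits of the theorem.
\begin{itemize}
\item Uniqueness does not extend to mixed commitments. Take $N=2$, the uniform
  prior, $g(b)=b_0$, $c_i=1$ and $\price_i(p,q)=|p-q|/2$. Then $L_i=1/2$ and
  $M_i=1$, so Theorem~\ref{thm:main}(b) holds. If one agent commits to $(x,0)$
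  with $x$ uniform in $[0,1]$, then under $F^c$ every bid $y$ gives the other
  agent expected utility $\frac12+\frac y2-\frac y2$. So it is an equilibrium for
  both to randomize in this way. When can a protocol exclude all non-truthful
  mixed equilibria?
\item Step 3 needs arbitrarily small positive bids, and Step 1 needs room to
  lower a winning bid. Both may fail if the agents choose from a finite menu of
  noise levels. It would be interesting to find the right analogue of
  \eqref{eq:helpless} for that setting.
\end{itemize}

\end{document}
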